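# Expander Decompositions and Spanners for Finite Element Matrices with Elements of Bounded Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend expander decompositions and spanners from graphs to finite element matrices. Let $K$ be an $n$-by-$n$ sum of $m$ positive semidefinite element matrices, each involving at most $k$ unknowns. Fix $k$ and $\delta>0$, and assume that the diagonally scaled $K$ has condition number at most $\exp(m^c)$, for a suitable $c=c(k,\delta)>0$. We show that $nm^\delta$ of the elements control the strain of every element to within a factor $m^\delta$. For fixed $p$ and $\epsilon$ (with $c$ now depending also on $p$), we show that $O(nm^\delta)$ reweighted elements preserve all convex energies of growth at most $p$ to within $1\pm\epsilon$. For elements of unbounded size, the first task can force a factor of about $\sqrt n$, and the second about $n^{p/2}$ elements. A randomized algorithm finds both subsets in $O(m^{1+\delta})$ real arithmetic operations. After a negligible diagonal shift, it partitions the elements into $m^\delta$ sub-models that behave like expanders. We also show that the losses in size and in strain cannot both be polylogarithmic.

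## 1 Introduction

We study how much of the combinatorial theory of Laplacians survives for finite element matrices. Our main result is that a model with elements of bounded size splits, after a tiny shift, into a few sub-models with the analytic properties of expander graphs. Uniform sampling in these sub-models produces low-stretch subsets of the elements, and sparsifiers for nonlinear energies. We make no assumption about geometry, rigidity, or the null spaces of the elements.

Avron and Toledo [4] generalized effective resistance sampling [18] to finite element matrices. They proved that $O(n\log n)$ elements, sampled according to their leverages, preserve the quadratic energy. They noted two obstacles to going further. Their formulas for the leverages cost as much as solving the system, and the low-stretch subgraphs used by Laplacian solvers had no counterpart for elements. Similar sampling theorems are known for simplicial complexes [17] and sheaves [13].

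For graphs, the combinatorial tools are classical. Every graph has a sparse spanner [2], and every graph decomposes into expanders, which can be sparsified without a solver [19]. Expander methods have been extended to matrix-weighted graphs [6] and to matrices with two nonzeros per row [22]. Path arguments apply to well-shaped, stiffly connected trusses [10, 15]. General elements seem different, since even two-dimensional trusses encode arbitrary linear systems [16].

One can instead ignore sparsity and treat the elements as arbitrary vectors. Lewis weights then preserve the $p$-th power energy, for $p>2$, with about $n^{p/2}$ rows [5, 9], and the maximal strain can be preserved to within about $\sqrt n$. Both bounds are essentially optimal for dense rows. For rows with $k$ nonzeros, treating each support separately gives $O(n^k)$ rows.

We show that sparse rows behave almost like the edges of a graph. Fix $k$, $p$ and $\delta$, and suppose that the scaled condition number is at most $\exp(m^c)$ for a small constant $c>0$. Then $nm^\delta$ elements achieve stretch $m^\delta$ (Theorem 7.1). Moreover, $nm^\delta\epsilon^{-p-2}$ reweighted elements preserve every convex energy of growth at most $p$ (Theorem 8.1). Both sets are found in $O(m^{1+\delta})$ arithmetic operations, without solving a system in $K$. To our knowledge, even their existence is new for $k\ge3$ and $p>2$. Theorem 7.3 shows that an exact analogue of logarithmic-stretch graph spanners does not exist.

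These results address both obstacles up to factors $m^\delta$. They do not give a solver for $K$; Section 9 discusses what remains.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The largest absolute column and row sums of $X$ are $\|X\|_1$ and $\|X\|_\infty$, so $\|X\|^2\le\|X\|_1\|X\|_\infty$. Distances between matrices are measured in the spectral norm.

The parameters $k$, $p$ and $\delta\in(0,1)$ are constants, and $m$ is larger than a constant that depends on them. We count exact real operations, including comparisons and square roots. "With high probability" (w.h.p.) means with probability $1-O(1/m)$. Each individual random step below can be made to fail with probability at most $m^{-10}$, and we omit the union bounds.

### 2.2 Finite element matrices

Let $K=\sum_{e=1}^mK_e$, where $K_e$ is positive semidefinite and vanishes outside a set $\mathcal N_e$ of at most $k$ indices, called *nodes*. We discard the zero rows of $K$, scale the unknowns so that $K$ has unit diagonal, assume $k\le n$, and pad each $\mathcal N_e$ to exactly $k$ nodes. Let $\kappa$ be the reciprocal of the smallest nonzero eigenvalue of $K$. The *strain* of $e$ under $x$ is
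$$s_e(x)=(x^TK_ex)^{1/2}.$$

For a *shift* $\lambda\in(0,1]$, let $F_e$ be a $k$-by-$n$ matrix with
$$\|F_ex\|^2=s_e(x)^2+\lambda\sum_{v\in\mathcal N_e}x_v^2,$$
and stack these matrices into $F$. Strains do not change when we add a null vector of $K$ to $x$. If $x\perp\operatorname{null}(K)$ then $\|x\|^2\le\kappa m\max_fs_f(x)^2$, so for $\lambda\le1/(\kappa m^{11})$,
$$s_e(x)\le\|F_ex\|\le s_e(x)+m^{-5}\max_fs_f(x).\tag{2.1}$$

A vector in $\mathbb R^{mk}$ has one block of $k$ coordinates for each element. For $A\subseteq[m]$, the matrix $I_A$ projects onto the blocks in $A$.

### 2.3 Sums of random matrices

We use the scalar Chernoff and Bernstein inequalities, and the following two results.

**Theorem 2.1** ([21, Theorem 1.1]). *Let $X_i$ be independent positive semidefinite matrices with $\|X_i\|\le\gamma$. Suppose that $P=\sum\mathrm EX_i$ is an orthogonal projection of rank at most $n$. For $\eta\in(0,1)$,*
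$$\Pr\left(\left\|\textstyle\sum X_i-P\right\|>\eta\right)\le2n\exp(-\eta^2/3\gamma).$$

**Theorem 2.2** ([1]). *If $Y$ has $O(m)$ rows, its products with $O(\log m)$ random sign vectors yield, w.h.p., overestimates of all its squared row norms that are accurate to within a factor $2$.*

## 3 Expanding Sub-Models

Let $P_A$ be the orthogonal projection onto $\operatorname{range}(I_AF)$. The norms of its diagonal blocks are the leverages of [4] in the shifted sub-model $A$. For a graph, the corresponding projection is the transfer current matrix. Its $\infty$-norm is the congestion of electrical routing, which is small on expanders [14]. We take this property, together with uniformly small leverages, as the meaning of expansion for elements.

**Theorem 3.1.** *For every $k$ and $\delta$ there is $c>0$ such that the following holds when $\lambda\ge\exp(-m^c)$. In $O(m^{1+\delta})$ operations we can compute, w.h.p., a partition of $[m]$ into at most $m^\delta$ sets $A$, each of which satisfies:*

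1. *$\|P_A\|_\infty\le m^\delta$.*
2. *All entries of $P_A$ have magnitude at most $m^\delta n/|A|$.*
3. *For $b\ge1$, we can compute $P_Ay$ with error $e^{-b}\|y\|$ in $|A|m^\delta b^{O(1)}$ operations.*

The proof occupies the next three sections. Section 4 uses only the sparsity pattern, and selects a large set of elements on which certain random walks mix quickly. Section 5 expresses the projection through projections that involve fewer nodes of each element, with a remainder of low effective rank. The remainder comes from near-cancellations, and it may be concentrated on a few elements. Section 6 removes these elements and shows that the removals stop early.

## 4 Selecting Elements That Mix Quickly

Color the nodes with the colors $[k]$. A set $G$ of elements is *colorful* if each of its elements has one node of each color. For nonempty $T\subseteq[k]$, join two elements of $G$ if they share a node whose color is in $T$. The connected components are the *$T$-clusters*. If $T\subseteq S$, the $T$-clusters refine the $S$-clusters.

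Let $m_T$ be the largest size of a $T$-cluster. Let $J_T(e,f)=1/m_T$ if $e$ and $f$ are in the same $T$-cluster, and $0$ otherwise. The matrix $J_T$ is positive semidefinite, its row sums are at most $1$, and $J_T^2\le J_T$ entrywise.

**Lemma 4.1.** *For $\theta\in(0,1)$ there are integers $\ell_i>i$, depending only on $i,k,\theta$, with the following property. Fix an integer $L$. Given a nonempty colorful set $G_0$, we can find, w.h.p. and in $O(m^{1+\theta})$ operations, a set $G\subseteq G_0$ with $|G|\ge m^{-\theta}|G_0|$ such that for all nonempty $T,R\subseteq[k]$:*

*(a) At most $2^{-k-2}|G|$ elements lie in $T$-clusters smaller than $m^{-1/L}m_T$.*

*(b) For $i\le L$, the diagonal entries of $(J_TJ_R)^{\ell_i}J_T$ are at most $m^{1/i}/m_{T\cup R}$.*

The principle that large return probabilities reveal small non-expanding sets is due to Arora, Barak and Steurer [3]. Truncated walks come from [20].

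*Proof.* Put $\zeta_i=\theta/(20\cdot2^ki)$. Let $\ell_i$ be the result of applying $j\mapsto2j+2$ to the number $2$, a total of $\lceil2/\zeta_i\rceil$ times. Write $W_j=(J_TJ_R)^jJ_T$. These matrices are positive semidefinite and decrease with $j$ in the semidefinite order. For even $j$ we have $W_j=YY^T$ with $Y=(J_TJ_R)^{j/2}J_T^{1/2}$, so Theorem 2.2 estimates the diagonal in $O(m\log m)$ operations.

We start with $G=G_0$ and alternate two kinds of steps, recomputing the clusters after each.

*Balancing.* Consider the following statistics of an element $e$: the sizes of its clusters, and the numbers $m_T^{j+1}m_R^jW_j(e,e)$ for all $T,R$ and even $j\le\ell_L$. The latter count closed walks. Each statistic is a positive integer, is at most $m^{O(1)}$, and cannot increase when $G$ shrinks.

Overestimate each statistic to within a factor $4$. Suppose that for one of them, more than a $2^{-k-2}$ fraction of the estimates are at most $4m^{-\zeta_L}$ times the largest estimate. Then keep only those elements. This divides the maximum of the statistic by at least $m^{\zeta_L}/16$, so it happens $O(1)$ times in the whole algorithm. When no such step applies, every statistic is at least $m^{-\zeta_L}$ times its maximum outside a $2^{-k-2}$ fraction of $G$. In particular, (a) holds.

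*Refining.* Suppose $G$ is balanced, and let $g_j$ overestimate $\max_eW_j(e,e)$ to within a factor $4$. If $g_{\ell_i}\le m^{1/i}/m_{T\cup R}$ for all $T,R$ and $i\le L$, we stop. Otherwise fix a violation, and put $S=T\cup R$ and $\zeta=\zeta_i$.

Since $g_2\le4$ and $g_{\ell_i}>1/m$, some $j$ in the sequence leading to $\ell_i$ has $g_j\le m^\zeta g_{2j+2}$. Set $\tau=m^{-\zeta}g_{2j+2}/32$, $a=W_j$ and $b=J_RW_j$. Both matrices have row and column sums at most $1$, and entries at most $32m^{2\zeta}\tau$. By balance,
$$\sum_{e,f}a(e,f)b(e,f)=\operatorname{Tr}W_{2j+1}\ge\operatorname{Tr}W_{2j+2}\ge4\tau|G|.$$
Call $(e,f)$ *good* if both factors are at least $\tau$. The other pairs contribute at most $2\tau|G|$. Hence there are $\Omega(m^{-4\zeta}|G|/\tau)$ good pairs, with at most $1/\tau$ for each $e$. Make each $f$ a *center* independently with probability $\tau$. In expectation, $\Omega(m^{-4\zeta}|G|)$ elements form a good pair with a center.

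For each center $f$, compute underestimates of the columns $a(\cdot,f)$ and $b(\cdot,f)$ by discarding values below $\tau/(4j+4)$ after each multiplication. The error is at most $\tau/2$. We form cluster sums before expanding a cluster, so the work per center is $O(\min(1/\tau,|G|))$.

The first column is constant on $T$-clusters and the second on $R$-clusters. Add $f$ to the list of each such cluster whose computed value is at least $\tau/2$. A cluster has at most $2/\tau$ candidates for its list, so w.h.p. all lists have length $O(\log m)$. Each cluster with a nonempty list picks a random label from it. Keep the elements whose $T$-cluster and $R$-cluster pick the same label.

The expected number kept is $\Omega(m^{-4\zeta}|G|/\log^2m)$. The best of $m^{6\zeta}$ trials therefore keeps at least $m^{-5\zeta}|G|$ elements, w.h.p. The label is constant on each new $S$-cluster, and at most $2/\tau$ elements share a label. Since $g_{2j+2}\ge g_{\ell_i}/4$, the new value of $m_S$ is at most
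$$2/\tau\le256\,m^{\zeta-1/i}m_S\le m^{-1/(2i)}m_S.$$

The product $\prod_Sm_S$ never increases and starts at most at $m^{2^k}$. So the numbers $1/(2i)$ sum to at most $2^k$ over all refining steps. There are $O(1)$ such steps, and together they lose a factor at most $m^{\theta/2}$. Balancing loses a constant factor. ∎

## 5 Inclusion–Exclusion for Projections

Fix the set $G$ of Lemma 4.1. From now on clusters are always those of $G$. A matrix is *$S$-local* if it is supported on $G$ and block diagonal with respect to the $S$-clusters. In this section and the next, implied constants depend only on $k$, except in operation counts.

For $A\subseteq G$, let $V_T=V_T(A)$ be the span of the columns of $I_AF$ whose colors are in $T$. Let $P_T$ be the orthogonal projection onto $V_T$, and define
$$Q_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P_T,\qquad\text{so that}\qquad P_S=\sum_{T\subseteq S}Q_T.$$
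The matrix $Q_S$ is symmetric and $S$-local, its range is in $V_S$, and its norm is at most $2^k$. If $A'\subseteq A$ then $V_T(A')=I_{A'}V_T(A)$.

This is the formula of the Efron–Stein decomposition. Approximate versions are known under hypotheses on the angles between the subspaces [11, 12]. Here the angles may be extremely small.

Fix a nonempty $S$, and let $T,U,R$ range over its nonempty proper subsets. Let $B$ be the block row $(P_T)_T$, and put
$$M=BB^T,\qquad Z=P_S-Q_S=B\Sigma B^T,\qquad N_{UT}=-\sum_{R\subseteq T,\ U\cup R=S}Q_UQ_R.$$
Here $\Sigma$ is a diagonal matrix of signs, and $N$ is the block matrix $(N_{UT})$. If $|S|=1$ then $Z=0$.

**Lemma 5.1.** *If $|S|\ge2$ then $Q_SB=BN$ and $(\lambda/2)P_S\preceq M\preceq2^kP_S$.*

*Proof.* Fix $T$. For $Y\subseteq S$, let $\Theta_Y$ be the sum of $Q_UQ_R$ over all $U\subseteq S$ and $R\subseteq T$ with $U\cup R=Y$. For every $S'\subseteq S$,
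$$\sum_{Y\subseteq S'}\Theta_Y=P_{S'}P_{T\cap S'}=P_{T\cap S'}=\sum_{Y\subseteq T\cap S'}Q_Y.$$
By Möbius inversion, $\Theta_Y=0$ unless $Y\subseteq T$. The equation $\Theta_S=0$ reads $Q_SP_T=\sum_UN_{UT}$, which is the first claim.

Let $D$ be the diagonal matrix of node degrees in $A$. The matrix $F^TI_AF$ is at least $\lambda D$, and its diagonal is at most $2D$. So the normalized nonzero columns of $I_AF$ have Gram matrix at least $(\lambda/2)I$. Columns of one color are orthogonal, so $M\succeq\sum_{i\in S}P_{\{i\}}\succeq(\lambda/2)P_S$. The upper bound is immediate. ∎

To keep track of losses, define
$$\Phi(t)=\min_{i\le L}m^{1/i}t^{\ell_i}\qquad(t\ge2),$$
and let $\Phi^a$ be its $a$-fold iterate. A quantity is *small* if it is at most $\Phi^{O(1)}(2)$. Since $\Phi(t)\ge m^{1/L}t^2$, products of $O(1)$ small quantities are small. So are $m^{1/L}$ and all constants. We will take $c=1/(2L)$, so $\omega=\ln(m/\lambda)$ is small too.

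For $i\le L$ we have $\Phi(m^{1/(i\ell_i)})\le m^{2/i}$, and $\ell_i$ does not depend on $L$. Consequently, for each fixed $a$,
$$\Phi^a(2)\le m^\theta\quad\text{if $L$, and then $m$, are large enough.}\tag{5.1}$$

**Definition 5.2.** An $S$-local matrix is *$(S,\rho)$-bounded* if its entries have magnitude at most $\rho/m_S$. It is *$S$-flat* if its $1$-norm and $\infty$-norm are small and, for every $t\ge2$, it is within $1/t$ of an $(S,\Phi^{O(1)}(t))$-bounded matrix. A set $A$ is *$s$-regular* if $Q_T(A)$ is $T$-flat whenever $1\le|T|\le s$.

The numbers of iterates in $s$-regularity are fixed by induction on $s$ in Section 6, and they depend only on $k$. Flatness is preserved by transposes, by sums of $O(1)$ terms, and by multiplication with $S$-local matrices of small $1$-norm and $\infty$-norm. If $X$ is $(S,\rho)$-bounded and $D$ is a set of elements, then
$$\|I_DX\|_F,\ \|XI_D\|_F\le k\rho\sqrt{|D|/m_S}.\tag{5.2}$$

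**Lemma 5.3.** *If $X$ is $T$-flat and $Y$ is $R$-flat, then $XY$ is $(T\cup R)$-flat.*

*Proof.* The norm bounds are clear. Given $t$, replace $X$ and $Y$ by bounded approximations with parameter $\rho=\Phi^{O(1)}(t)$, so that their product $E$ is within $1/(2t)$ of $XY$. Comparing entries, and using $J^2\le J$, we find that the diagonal of $(EE^T)^\ell$ is at most $(k\rho)^{4\ell}$ times that of $(J_TJ_R)^\ell J_T$.

Let $\Pi$ project onto the left singular vectors of $E$ with singular values above $1/(2t)$. Then $\Pi\preceq(2t)^{2\ell}(EE^T)^\ell$. By Lemma 4.1(b), its diagonal is at most $\Phi(4t^2k^4\rho^4)/m_{T\cup R}$. The same holds for the corresponding right projection $\Pi'$. The entries of $\Pi E\Pi'$ are at most $\|E\|$ times this bound, and $\Pi E\Pi'$ is within $1/(2t)$ of $E$. ∎

In particular, if $A$ is $(|S|-1)$-regular then the blocks of $N$ and $BN$ are $S$-flat. So is $Q_SZ=BN\Sigma B^T$.

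**Lemma 5.4.** *There are an integer $2\le j\le2L+1$ and a small $r$ such that, for every $(|S|-1)$-regular $A$:*

- *$(2+\|Z\|_\infty)^{2j}\le r$;*
- *$Q_S^jZ$ is $(S,r)$-bounded;*
- *on each $S$-cluster, $Q_S^{j-1}$ and $Q_S^j$ have Frobenius norm at most $r$.*

*Proof.* If $|S|=1$, then $Q_S$ is a projection of rank at most one on each cluster, and we take $j=2$.

Otherwise let $\rho$ be a small upper bound on $\|N\|_1$, $\|N\|_\infty$ and $2+\|Z\|_\infty$. Let $i$ attain the minimum in $\Phi(\rho)$, so that $\rho^i$ and $m^{1/i}$ are small. Flatness gives a small $r_0$ such that
$$\|Ny\|\le m^{-1/i}\|y\|+r_0m_S^{-1/2}\|y\|_1.$$
Apply this $i$ times, starting from a coordinate vector. Every column of $N^i$ has norm at most $1/m+2r_0\rho^im_S^{-1/2}$, and likewise every row. Hence the entries of $N^{2i}$ are at most a small quantity divided by $m_S$.

Take $j=2i+1$. The first claim is clear, and the second follows from $Q_S^jZ=BN^j\Sigma B^T$. On each cluster, $B$ maps onto $V_S$ and $Q_SB=BN$. So the nonzero eigenvalues of $Q_S$ are eigenvalues of $N$, with multiplicities. Schur's inequality gives $\|Q_S^h\|_F\le\|N^h\|_F$ on the cluster for all $h\ge1$, which proves the third claim. ∎

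**Lemma 5.5.** *Let $A$ be $(|S|-1)$-regular, let $y$ be supported on an $S$-cluster $C$, and let $b\ge1$. We can compute $z\in V_S$ with $\|z-P_Sy\|\le e^{-b}\|y\|$ in $|C|b^{O(1)}$ times a small number of operations.*

*Proof.* We use induction on $|S|$. For $|S|=1$ we project onto one column.

Otherwise, work on $C$. On the span of the eigenvectors of $M$ with eigenvalues in $(0,2^{-k-2})$ we have $\|Zv\|\le\|v\|/2$, so $v^TQ_Sv\ge\|v\|^2/2$. By Lemma 5.4, the number of these eigenvalues $\mu_i$ is at most $4^jr^2$. Each is at least $\lambda/2$. Consider
$$q(x)=(1-x/2^k)^a\prod_i(1-x/\mu_i).$$
For a suitable $a$, this polynomial has degree at most $d=O(4^jr^2\omega+b)$ and magnitude at most $e^{-b}/2$ on the nonzero spectrum of $M$. Its coefficients have absolute sum at most $(3/\lambda)^d$. Thus $(I-q(M))y$ is a combination of $My,\dots,M^dy$ that approximates $P_Sy$.

Compute approximations in $V_S$ to these $d$ vectors, applying each $P_T$ recursively with accuracy parameter $O(d\omega+b)$. Their span contains a vector within $e^{-b}\|y\|$ of $P_Sy$. The span lies in $V_S$, so the projection of $y$ onto it is its closest point to $P_Sy$. We compute that projection by Gram–Schmidt. ∎

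## 6 Removing Heavy Elements

Lemma 5.4 bounds the total mass of $Q_S^j$ on a cluster. We want this mass to be evenly spread, so we delete the elements that carry too much of it. A deletion changes all the projections and may expose new heavy elements. The next two lemmas control this effect.

In both lemmas $|S|=s$, and all matrices are restricted to one $S$-cluster $C$. Primes refer to the set $A'$.

**Lemma 6.1.** *For small $t,\rho\ge2$ there is $\beta\in(0,1)$, with $1/\beta$ small, such that the following holds. Let $A\supseteq A'$ be $(s-1)$-regular, with $|C\cap(A\setminus A')|\le\beta m_S$. Then:*

*(a) $\|N'-N\|=O(1/t)$.*

*(b) If $Q_S$ is within $1/t$ of an $(S,\rho)$-bounded matrix, then $\|Q_S'-Q_S\|=O(1/t)$.*

*Proof.* We use induction on $s$. By regularity and (b) for proper subsets, there is $\beta_0$, with $1/\beta_0$ small, such that $\|Q_T'-Q_T\|=O(1/t)$ on every $T$-cluster that loses at most $\beta_0m_T$ elements. Let $D_T$ be the union of the other $T$-clusters in $C$. Let $D$ consist of all the $D_T$ and the deleted elements of $C$. Then $|D|\le2^k\beta m_S/\beta_0$.

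Let $X$ be a product $Q_UQ_R$ with $U\cup R=S$, each factor primed or unprimed. In case (b), also allow $X=Q_S$. By Lemma 5.3 and (5.2), we can choose $\beta$ so that $\|I_DX\|,\|XI_D\|\le2/t$ for all these $X$.

The matrix $I_{D_T}$ commutes with $Q_T$ and $Q_T'$, and $Q_T'-Q_T$ has norm $O(1/t)$ outside $D_T$. Therefore both terms on the right of
$$Q_U'Q_R'-Q_UQ_R=(Q_U'-Q_U)Q_R'+Q_U(Q_R'-Q_R)$$
have norm $O(1/t)$. This proves (a). In case (b) we similarly get
$$\|Q_S(P_T'-P_T)\|=O(1/t).\tag{6.1}$$

Write $I'=I_{A'}$. It suffices to bound $\Delta=Q_S'-I'Q_SI'$. This matrix is symmetric and its range is in $V_S'$. So $\|\Delta\|$ is its spectral radius on $V_S'$, which is at most its operator norm for *any* norm on $V_S'$. We use
$$\|y\|_*=\min\Big\{\sum_T\|v_T\|+\|v\|\ :\ y=\sum_Tv_T+I'v,\ v_T\in V_T',\ v\in V_S\Big\}.$$

For $y\in V_T'$, Lemma 5.1 gives
$$\Delta y=\sum_U(N'_{UT}-I'N_{UT})y-I'Q_S(P_T'-P_T)y.$$
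The $U$-th term lies in $V_U'$. Hence $\|\Delta y\|_*=O(\|y\|/t)$ by (a) and (6.1).

For $y=I'v$ with $v\in V_S$, write $y=I'Zv+I'u$, where $u=Q_Sv$. The first part is a sum of vectors in the spaces $V_T'$, each of norm at most $\|v\|$, so the previous case covers it. For the second part,
$$\Delta I'u=\sum_T\pm I'(P_T-P_T')u+I'Q_S(I-I')u.$$
The $T$-th term lies in $V_T'$ and has norm $O(\|v\|/t)$, by (6.1). Also $\|(I-I')u\|\le2\|v\|/t$. Hence $\|\Delta y\|_*=O(\|v\|/t)$, which proves (b). ∎

The second lemma bounds the number of significant deletions. Suppressing high-leverage rows repeatedly is the idea of the reweighting in [7], and online row sampling [8] uses a related potential argument. Our bound must be independent of the number of nodes in the cluster, so it needs a different potential.

**Lemma 6.2.** *For every small $t\ge2$ there is a small integer $h$ for which the following is impossible: $A_1\supseteq\dots\supseteq A_h$ are $(s-1)$-regular, each $D_i\subseteq C\cap A_i$ is disjoint from all later sets $A_{i'}$, and*
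$$|D_i|\le m_S/h,\qquad\|I_{D_i}Q_S(A_i)\|\ge1/t\qquad(1\le i\le h).$$

*Proof.* If $s=1$, the cluster has one column. Each deletion multiplies its squared norm by at most $1-t^{-2}$. While nonzero, this squared norm lies in $[\lambda,2m]$, so there are $O(t^2\omega)$ steps.

Let $s\ge2$, and put $\nu=c_0/(t\omega)$ for a sufficiently small constant $c_0$. Take $\beta$ from Lemma 6.1(a) with accuracy $\nu^2$. Split the sequence into at most $1+1/\beta$ runs, in each of which $C$ loses at most $\beta m_S$ elements. It suffices to bound the length $h'$ of a run by a small number independent of $h$. Renumber the run from $1$.

*The potential.* By flatness, $N_1$ is within $O(\nu^2)$ of a matrix of small Frobenius norm. So there is a matrix $\Xi$, consisting of a small number $r_1$ of left singular vectors in the range of $N_1$, such that throughout the run
$$\|N_i-I_{A_i}\Xi\Xi^TN_1\|=O(\nu^2).\tag{6.2}$$
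The columns of $\Xi$ lie in $\bigoplus_TV_T(A_1)$. Put $X=B_1\Xi$, so that $B_iI_{A_i}\Xi=I_{A_i}X$. For $\mu>0$ define
$$f_i(\mu)=\min_W\ \|W\|_F^2+\mu^{-2}\|I_{A_i}X-B_iW\|_F^2,$$
where the columns of $W$ lie in $\bigoplus_TV_T(A_i)$.

Taking $W=\Xi$ shows that $f_1(\mu)\le r_1$. The optimal residual is $\mu^2(M_i+\mu^2)^{-1}I_{A_i}X$. Restricting the optimal $W$ to the next set gives a feasible point, whose residual has lost its rows in $D_i$. So $f_i(\mu)$ drops by at least $d_i(\mu)^2$, where
$$d_i(\mu)=\|I_{D_i}\,\mu(M_i+\mu^2)^{-1}I_{A_i}X\|_F.$$
Also $d_{h'}(\mu)^2\le f_{h'}(\mu)$. Therefore
$$\sum_id_i(\mu)^2\le r_1\quad\text{for every }\mu.\tag{6.3}$$

*Each deletion lowers the potential at some scale.* Fix $i$ and drop it from the matrices. Let $Y_\mu=\mu(M+\mu^2)^{-1}B$. By Lemma 5.1, $\|Y_\mu\|\le y(\mu):=\min(1,2\mu/\sqrt\lambda)$. Note that $\int_0^1y(\mu)\,d\mu/\mu=O(\omega)$. Put
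$$P_{\rm lo}=\nu^2(M+\nu^2)^{-1}P_S=2\int_0^\nu Y_\mu Y_\mu^T\,\frac{d\mu}\mu.$$
From $B=B\Sigma B^TB+BN$ we get
$$Y_\mu Y_\mu^T=Y_\mu\Sigma B^T(BY_\mu^T)+Y_\mu NY_\mu^T.$$
We have $\|BY_\mu^T\|\le\mu$, and (6.2) gives $\|I_DY_\mu N\|=O(d_i(\mu)+\nu^2)$. These estimates bound $\|I_DP_{\rm lo}\|$. Moreover,
$$Q_S=P_{\rm lo}+Q_S(P_S-P_{\rm lo})-ZP_{\rm lo}=P_{\rm lo}+\nu^{-1}BNY_\nu^T-\nu B\Sigma Y_\nu^T.$$
Once $h$ exceeds a suitable small number, flatness and (5.2) give $\|I_DBN\|=O(\nu^2)$. Altogether,
$$\frac1t\le\|I_DQ_S\|\le O(\nu+\nu^2\omega)+O\left(\int_0^1d_i(\mu)y(\mu)\frac{d\mu}\mu\right).$$

The first term is at most $1/(2t)$, by the choice of $c_0$. Sum over the run, and use Cauchy–Schwarz and (6.3). We get $h'/t=O(\omega\sqrt{h'r_1})$, so $h'=O(r_1t^2\omega^2)$. ∎

### The removal procedure

Let $\eta>0$ be a sufficiently small constant depending on $k$. For each $S$, take $j$ and $r$ from Lemma 5.4. Take $h$ from Lemma 6.2 with $t=3r\eta^{-j-1}$, and put $\rho=5r^2hm^{2/L}$. Take $\beta$ from Lemma 6.1, with accuracy $2^{k+2}\eta$ and entry parameter $2^k\eta^{-2j}\rho$. Finally put $\rho'=5r^2m^{2/L}/\beta$. The numbers $h$, $\rho$, $1/\beta$ and $\rho'$ are small.

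Start with $A=G$, and mark all clusters *dirty*. While a dirty cluster exists, choose a dirty $S$-cluster $C$ with $|S|$ minimal, and *inspect* it as follows.

1. For $e\in C\cap A$, use Lemma 5.5 and Theorem 2.2 to compute $u_e$ with
$$\|I_{\{e\}}Q_S^j\|_F^2\le u_e\le4\|I_{\{e\}}Q_S^j\|_F^2+m^{-2}.$$
2. Let $D=\{e:u_e>\rho/m_S\}$. If $\sum_{e\in D}u_e>\eta^{2j+2}$, delete $D$ from $A$. The cluster stays dirty.
3. Otherwise, delete only the elements with $u_e>\rho'/m_S$, and mark $C$ *clean*.

A clean cluster becomes dirty again once more than $\beta m_S$ of its elements have been deleted, for any reason, since its last inspection began.

**Lemma 6.3.** *Whenever all $S$-clusters with $|S|\le s$ are clean, the current set is $s$-regular. Moreover, each such $Q_S^{2j}$ is $(S,r')$-bounded for a small $r'$.*

*Proof.* We use induction on $s$. Let $C$ be an $S$-cluster with $|S|=s$. Let $A$ be the set when its last inspection began, and let $A'$ be the current set. Both sets are $(s-1)$-regular by induction. We work on $C$ and write $Q=Q_S(A)$.

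Let $\Pi$ project onto the eigenvectors of $Q$ whose eigenvalues have magnitude at least $\eta$. Since the inspection reached step 3, $\|I_D\Pi\|\le\eta$. Outside $D$, the diagonal of $\Pi$ is at most $\eta^{-2j}\rho/m_S$. Zeroing the rows and columns of $Q\Pi$ in $D$ gives the approximation required by Lemma 6.1(b). Hence $\|Q'-Q\|=O(\eta)$.

Let $\Psi=I_{A'}Q^j$. Its columns lie exactly in $V_S'$. By the deletion in step 3, all its rows have squared norm at most $\rho'/m_S$.

Suppose that a unit vector $v\in V_S'$ has $\|Z'v\|\le\eta$. Then $\|Qv-v\|=O(\eta)$, which is at most $1/4$ by the choice of $\eta$. So at least $3/4$ of the squared norm of $v$ lies on eigenvalues of $Q$ that are at least $1/2$, and $\|\Psi^Tv\|^2\ge4^{-j-1}$. This shows that
$$P_S'\preceq\eta^{-2}Z'^2+4^{j+1}\Psi\Psi^T.$$

Multiply by $Q'^j$ on both sides. By Lemma 5.4, the rows of $Q'^jZ'$ and of $Q'^j\Psi=(I-Z')^j\Psi$ have squared norms at most a small quantity divided by $m_S$. The same therefore holds for the diagonal of $Q'^{2j}$. It holds for all its entries because this matrix is positive semidefinite. Finally,
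$$Q'=Q'^{2j}+Q'Z'\sum_{i=0}^{2j-2}(I-Z')^i.$$
The matrix $Q'Z'$ is $S$-flat, and the sum has small $1$-norm and $\infty$-norm. So $Q'$ is $S$-flat. ∎

We now complete the proof of the main theorem.

*Proof (of Theorem 3.1).* Put $\theta=\delta/4$. By Lemma 6.3, the set $A$ is $(|S|-1)$-regular at every inspection of an $S$-cluster. Hence $\sum_eu_e\le5r^2$.

*Deletions.* Consider one $S$-cluster. When step 2 deletes $D$, we have $|D|\le m_S/(hm^{2/L})$ and
$$r\|I_DQ_S\|\ge\|I_DQ_S^j\|_F\ge\eta^{j+1}/3.$$
By Lemma 6.2 this happens fewer than $h$ times. Step 3 happens at most $1+1/\beta$ times, and each time deletes at most $\beta m_Sm^{-2/L}$ elements. So the inspections of one cluster delete at most $3m_Sm^{-2/L}$ elements.

For a cluster of size at least $m^{-1/L}m_S$, this is at most $3m^{-1/L}|C|$. By Lemma 4.1(a), all the smaller clusters together contain at most $|G|/4$ elements. The procedure therefore ends with $|A|\ge|G|/2$.

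*The final set.* It is $k$-regular, so $P_A=\sum_SQ_S$ has small $\infty$-norm, and Lemma 5.5 applies to it. To bound its entries, use
$$P_S=Q_S^{2j}+Z\sum_{i=0}^{2j-1}(I-Z)^i.$$
There are at most $n$ $S$-clusters, so $m_S\ge|G|/n$. By Lemma 6.3 and induction on $|S|$, all entries of $P_S$ are at most a small quantity times $n/|G|$.

*Cost.* Each cluster is inspected a small number of times, so the procedure costs $|G|$ times a small quantity. All the small quantities above are at most $\Phi^a(2)$, for one $a$ that depends only on $k$. Choose $L$ so that (5.1) holds, and set $c=1/(2L)$. Then $A$ has properties 1–3.

*The partition.* Color the nodes at random. Each element is colorful with probability $k!/k^k$. So w.h.p. the best of $O(\log m)$ colorings makes a constant fraction of the remaining elements colorful. Apply Lemma 4.1 and the removal procedure to them, output $A$, and repeat on all the elements not yet output. A round costs $O(m^{1+\theta})$ and outputs an $\Omega(m^{-\theta})$ fraction of these elements. Hence there are $O(m^\theta\log m)$ rounds. ∎

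## 7 Spanners for Finite Element Matrices

A set $H\subseteq[m]$ has *stretch* at most $\alpha$ if
$$\max_{e\in[m]}s_e(x)\le\alpha\max_{e\in H}s_e(x)\quad\text{for all }x.$$
For rank-one elements $K_e=a_ea_e^T$, duality gives an equivalent condition: every $a_e$ equals $\sum_{f\in H}c_fa_f$ with $\sum|c_f|\le\alpha$. For a graph with $s_{uv}(x)=|x_u-x_v|/\operatorname{length}(uv)$, this is the usual stretch of a spanner.

**Theorem 7.1.** *For every $k$ and $\delta$ there is $c>0$ such that, if $\kappa\le\exp(m^c)$, there is a set of at most $nm^\delta$ elements with stretch at most $m^\delta$. It can be found w.h.p. in $O(m^{1+\delta})$ operations.*

The proof rests on a lemma that we use again in Section 8. Fix $\theta\in(0,1)$, apply Theorem 3.1 with parameter $\theta^2/20$, and put $\rho=m^{\theta^2/20}$. Consider one part $A$, with $P=P_A$. Form $H\subseteq A$ by sampling each element independently with probability $\pi=\min(1,nm^\theta/|A|)$.

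**Lemma 7.2.** *W.h.p., $|H|\le2nm^\theta$ and $\|PI_H\|_\infty\le2\rho\pi$. Moreover, there is a matrix $\mathcal R$ with $\|\mathcal R\|_\infty\le m^\theta$ such that $v=\mathcal RI_Hv$ for all $v\in\operatorname{range}(P)$.*

*Proof.* Assume $\pi<1$, since otherwise $\mathcal R=P$ works. Each absolute row sum of $\pi^{-1}PI_H$ has mean at most $\rho$, and is a sum of independent terms bounded by $k\rho m^{-\theta}$. Chernoff's inequality gives the first two claims.

Let $\Delta=P-\pi^{-1}PI_HP$. Then $\|\Delta\|_\infty\le3\rho^2$. Theorem 2.1, with $\gamma=k\rho m^{-\theta}$, gives $\|\Delta\|\le m^{-\theta/4}$. Set
$$\mathcal R=\sum_{i\ge0}\Delta^i\,\pi^{-1}PI_H.$$
This matrix reproduces every $v\in\operatorname{range}(P)$, because $\pi^{-1}PI_Hv=(I-\Delta)v$.

For $i\ge4/\theta$ we use $\|\Delta^i\|_\infty\le\sqrt{km}\,\|\Delta\|^i$, and these bounds sum to at most $1$. For smaller $i$ we use $(3\rho^2)^i$. Thus $\|\mathcal R\|_\infty=O(\rho^{8/\theta+3})\le m^\theta$. ∎

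*Proof (of Theorem 7.1).* Take $\theta=\delta/2$. Let $c$ be half of the constant supplied by Theorem 3.1, and set $\lambda=\exp(-m^{2c})$, so that (2.1) holds. Let $H$ be the union of the samples from all the parts. By Lemma 7.2, $|H|\le nm^\delta$ and
$$\max_e\|F_ex\|\le\sqrt k\,m^\theta\max_{e\in H}\|F_ex\|.$$
We may assume $x\perp\operatorname{null}(K)$. Apply (2.1) and absorb its additive term into the left side. ∎

**Comparison to graph spanners and to dense rows.** Among $m$ random unit vectors in $\mathbb R^n$, all pairwise inner products are $O(\sqrt{\log m/n})$, w.h.p. Omitting any one of them then gives stretch $\Omega(\sqrt{n/\log m})$, so the bound on the element size is essential. At the other extreme, graphs have spanners with $O(n)$ edges and stretch $O(\log n)$ [2]. The next theorem shows that this already fails for elements with three nodes.

**Theorem 7.3.** *For integers $q\ge1$ and $n\ge600q^2$, there is a model with $k=3$, $m=O(qn)$ and $\kappa=O(qn^2)$ in which every set of at most $qn$ elements has stretch at least*
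$$\tfrac14(n/6)^{1/(2\log_2(10q))}.$$

*Proof.* Let $g$ be the largest integer with $(10q)^{2g+2}\le n/6$. Greedily add triples of nodes that have degree below $5q$ and pairwise distances above $2g+1$. A ball of radius $2g+1$ has at most $n/6$ nodes. So the process continues until at least $2n/3$ nodes have degree $5q$. It produces more than $qn$ triples, and no cycle of length at most $2g+2$.

Give a triple $\{u,v,w\}$ the strain $|x_u+x_v+x_w|$. For each node $v$, add an element of strain $|x_v|/n$. These elements ensure the bound on $\kappa$.

A set of at most $qn$ elements omits some triple $e$. Put $x_v=(-1/2)^d$ if $v$ has distance $d\le g$ from $e$, and $x_v=0$ otherwise. Then $s_e(x)=3$. Any other triple at distance $d<g$ has one node at distance $d$ and two at distance $d+1$, so its strain is zero. All remaining elements have strain at most $3\cdot2^{-g}$. The stretch is therefore at least $2^g$. ∎

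Thus $O(n)$ elements can force polynomial stretch, and $n\log^{O(1)}n$ elements can force stretch $n^{\Omega(1/\log\log n)}$.

## 8 Sampling for Nonlinear Energies

For $p\ge1$, let $\mathcal C_p$ be the set of convex functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ and $\varphi(at)\le a^p\varphi(t)$ for all $a\ge1$. It contains the power laws $t^q$ for $1\le q\le p$.

**Theorem 8.1.** *For every $k$, $p$ and $\delta$ there is $c>0$ such that the following holds when $\kappa\le\exp(m^c)$ and $0<\epsilon\le1/2$. In $O(m^{1+\delta})$ operations we can find, w.h.p., weights $w_e\ge0$, at most $nm^\delta\epsilon^{-p-2}$ of them nonzero, such that for all $x$ and all $\varphi\in\mathcal C_p$,*
$$\Big|\sum_ew_e\varphi(s_e(x))-\sum_e\varphi(s_e(x))\Big|\le\epsilon\sum_e\varphi(s_e(x)).$$

The proof uses the level-set method of [5]. Lemma 7.2 supplies a much smaller count of level sets.

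*Proof.* It suffices to obtain error $O(\epsilon)$. We may assume $\epsilon\ge1/m$, since otherwise we keep all elements. Take $\theta=\delta/(2p+3)$, and choose $c$ and $\lambda$ as in Theorem 7.1. Fix a part $A$, with $H$, $\pi$ and $\mathcal R$ from Lemma 7.2. Put $\Lambda=km^\theta$ and
$$\pi'=\min\big(1,\ \pi\Lambda^{2p}\epsilon^{-p-2}\log^3m\big).$$
Draw a fresh sample from $A$ at rate $\pi'$, and give its elements weight $1/\pi'$. W.h.p. the samples of all the parts have the stated total size. We may assume $\pi'<1$ and $\varphi\not\equiv0$.

Let $v\in\operatorname{range}(P)$ be nonzero, with blocks $v_e$. Put $\sigma=\max_e\|v_e\|$ and $\mathcal E=\sum_{e\in A}\varphi(\|v_e\|)$. Let $p_{fe}$ be the absolute sum of the $(f,e)$ block of $P$. We have $\|v_f\|\le\sum_ep_{fe}\|v_e\|$, $\sum_ep_{fe}\le\Lambda$ and $\sum_{f\in H}p_{fe}\le\Lambda\pi$. Jensen's inequality gives
$$\sum_{f\in H}\varphi(\|v_f\|)\le\pi\sum_e\varphi(\Lambda\|v_e\|)\le\pi\Lambda^p\mathcal E.\tag{8.1}$$

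*Level sets.* For $t\in[\sigma/m^3,2\sigma]$, round the entries of $I_Hv$ toward zero to multiples of $\epsilon t/\Lambda$, and call the result $y$. Every block of $v-\mathcal Ry$ has norm at most $\epsilon t$. Hence the set $U_t=\{e\in A:\|(\mathcal Ry)_e\|>t\}$ satisfies
$$\{e:\|v_e\|>(1+\epsilon)t\}\subseteq U_t\subseteq\{e:\|v_e\|>(1-\epsilon)t\}.\tag{8.2}$$
In particular, $|U_t|\le2^p\mathcal E/\varphi(t)$. By (8.1), the number $d$ of nonzero blocks of $y$ satisfies
$$d\le\frac{\pi\Lambda^p\mathcal E}{\varphi(\epsilon t/\Lambda)}\le\frac{\pi\Lambda^{2p}\epsilon^{-p}\mathcal E}{\varphi(t)}.$$

*Concentration.* The set $U_t$ is determined by $y/t$, whose entries are multiples of $\epsilon/\Lambda$ of magnitude at most $m^3$. For each $d\ge1$ there are $m^{O(d)}$ such vectors, regardless of $v$, $t$ and $\varphi$. For $d=0$ the set is empty. Write $w(U)=\sum_{e\in U}w_e$. Bernstein's inequality and a union bound show that w.h.p., for all these sets,
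$$\big|w(U_t)-|U_t|\big|=O\left(\sqrt{\frac{|U_t|\,d\log m}{\pi'}}+\frac{d\log m}{\pi'}\right)=O\left(\frac{\epsilon\,\mathcal E}{\varphi(t)\log m}\right).$$

*Integration.* Integrate against $d\varphi(t)$ over $[\sigma/m^3,2\sigma]$. Since $\int d\varphi/\varphi\le p\ln(2m^3)$, the integrals of $w(U_t)$ and $|U_t|$ differ by $O(\epsilon\mathcal E)$. By (8.2), these integrals equal $\sum_ew_e\varphi(\|v_e\|)$ and $\mathcal E$, up to factors $1\pm O(\epsilon)$ and the contribution of $t<\sigma/m^3$. The total weight is at most $m^2$, so that contribution is at most $m^2\varphi(\sigma/m^3)\le\mathcal E/m$.

Summing over the parts proves the claim with $\|F_ex\|$ in place of $s_e(x)$. To remove the shift, take $x\perp\operatorname{null}(K)$, and use (2.1) with
$$\varphi(a+b)\le(1+\epsilon)^p\varphi(a)+\varphi(2b/\epsilon).$$
For $b=m^{-5}\max_fs_f(x)$, the last term is at most $2m^{-4}\varphi(\max_fs_f(x))$. It remains negligible after multiplication by the total weight. ∎

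**Comparison to Lewis weight sampling.** For $\varphi(t)=t^p$, constant $\epsilon$, and $m$ polynomial in $n$, the theorem needs $O(n^{1+\delta})$ rows for any fixed $\delta$, under its assumption on $\kappa$. The general bound for $p>2$ is $n^{p/2}$, up to logarithms [5, 9]. The random unit vectors of Section 7 show that this is necessary for dense rows. If there are a sufficiently small constant times $(n/\log n)^{p/2}$ of them, then each $a_e$ carries most of the energy of $x=a_e$.

## 9 Discussion and Conclusions

Up to factors $m^\delta$, and under a mild condition number bound, expander decompositions and spanners require only that elements have few nodes. Several limitations remain.

- **Solving the whole system.** Least-squares projections in each shifted sub-model can be computed in almost linear time, but we do not know how to combine them into a solver for $K$. By [16], a general solution would also give fast solvers for arbitrary sparse systems.
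- **The number of elements.** Our sparsifiers reduce the model only when $m$ is polynomially larger than $n$. They do not thin a mesh of bounded degree. Theorem 7.3 gives $\log q\cdot\log\alpha=\Omega(\log n)$ for spanners with $qn$ elements and stretch $\alpha$, where $q,\alpha\ge2$. We do not know whether this trade-off can be attained.
- **Constants.** The constants deteriorate very quickly with $k$ and $1/\delta$. The algorithm is a theoretical one, and we have not implemented it.
- **Conditioning and arithmetic.** The bound on $\kappa$ is used only to remove the shift. We do not know whether the existence statements need it. We count exact operations and have not analyzed rounding errors.
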